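# Condensation on the largest families in regularized principal components of heritability

Claude

*Autonomous unpublished manuscript*

**Abstract** The regularized principal component of heritability (PCH) of Fang, Feng and Yuan (Comput Stat 29:455–465, 2014) adds a squared $\ell_1$ penalty to the denominator of the sample heritability. We ask how the family sizes limit the choice of penalty. Consider normal data on $N$ subjects and $d$ phenotypes, with well-conditioned covariance matrices, a sparse PCH, and a largest family whose size $M$ diverges with $N/d\ll M\ll N/\log d$. For penalties of order $(M/N)\log(dM/N)$ we find the exact limit of the estimated heritability and a sharp threshold, determined by the distribution of family sizes. Above the threshold the estimated PCH is consistent. Below it the fit condenses on the largest families and, under a regularity condition on the sizes, is inconsistent. Resampling produces the same effect in a balanced design. When $d$ is polynomially larger than $N$, the bootstrap score proposed for tuning therefore tends to one on a range of small penalties. If the tuning grid meets that range, the tuned estimator converges at best logarithmically.

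**Keywords** Bootstrap · Family study · Gaussian comparison · High dimensional data · Phase transition · Sparsity

## 1 Introduction

Family studies now record thousands of phenotypes, and the families they recruit are seldom of equal size. Suppose that the $d$ phenotypes of member $j$ of family $i$ follow

$$Y_{ij}=\mu+A_i+E_{ij},\qquad i=1,\dots,n,\quad j=1,\dots,m_i,$$

where the family and subject effects have covariance matrices $\Sigma_A$ and $\Sigma_E$. Put $\Sigma_T=\Sigma_A+\Sigma_E$ and $N=\sum m_i$. The PCH of Ott and Rabinowitz (1999) is a unit vector $\beta_0$ at which $h(\beta)=\beta^{\mathsf T}\Sigma_A\beta/\beta^{\mathsf T}\Sigma_T\beta$ attains its maximum $h_{\max}$.

Let $\widehat\Sigma_E$ and $\widehat\Sigma_T$ be the within-family and total sample covariance matrices, with divisors $N-n$ and $N-1$, and let $\widehat\Sigma_A=\widehat\Sigma_T-\widehat\Sigma_E$. Fang et al. (2014) proposed

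$$\widehat\beta(\lambda)=\arg\max_{\|\beta\|=1}h_{n,\lambda}(\beta),\qquad h_{n,\lambda}(\beta)=\frac{\beta^{\mathsf T}\widehat\Sigma_A\beta}{\beta^{\mathsf T}\widehat\Sigma_T\beta+\lambda\|\beta\|_1^2}.\tag{1}$$

Write $h_n=h_{n,0}$ for the sample heritability. Their theorem states that if $\beta_0$ has $s_0$ nonzero entries and $(n^{-1}\log d)^{1/2}\ll\lambda\ll1/s_0$, then

$$h(\widehat\beta(\lambda))\to_p h_{\max}\qquad\text{and}\qquad h_{n,\lambda}(\widehat\beta(\lambda))\to_p h_{\max}.\tag{2}$$

Their only explicit condition on the family sizes concerns the average. In practice they choose $\lambda$ by resampling whole families.

How small can $\lambda$ be for a given list of family sizes, and does resampling find a good value? The answer turns on the largest size $M=\max m_i$. Take the $N/M$ phenotypes on which the largest family is most extreme, and add them with matching signs. If $\Sigma_A$ has constant diagonal $a$, this one family contributes about $(2aM/N)\log(dM/N)\|\beta\|_1^2$ to the numerator of (1), and everyone else contributes much less. This combination beats a sparse $\beta_0$ when $\lambda$ is below

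$$\lambda_c=\frac{1-h_{\max}}{h_{\max}}\cdot\frac{2aM}{N}\log\frac{dM}{N}.\tag{3}$$

Theorem 1 shows that (3) is the exact threshold for normal, well-conditioned models in which $M$ diverges and the large families hold a sufficiently small share of the subjects. For other size distributions the threshold is divided by an explicit integral, and it disappears when that integral diverges.

Theorem 2 applies this to the bootstrap. A resample contains some family about $\log n/\log\log n$ times, and these copies act as one large family. At small penalties the fit condenses on the most resampled families, and the original sample, which still contains them, gives it a nearly perfect score.

Earlier theory for sparse eigenvectors gives rates up to constants (Vu and Lei 2012; Tan et al. 2018) or sharp thresholds for Bayes estimators under homogeneous noise (Barbier and Macris 2019; Niles-Weed and Zadik 2020). Exact asymptotics for variance components concern spectral methods without a sparsity penalty (Fan and Johnstone 2019; Xie and Johnstone 2026). Closest in technique is the work of Wang et al. (2022), who showed that $\ell_1$ interpolation in isotropic regression is consistent, with squared error of order $1/\log(d/n)$; see also Kur and Pathak (2026). That problem is convex and has identically distributed observations. Ours has neither property, and too little penalization can destroy consistency.

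That scoring bootstrap fits on the original sample is optimistic has been known since Efron (1983). El Karoui and Purdom (2018) and Park and Lee (2026) quantify bootstrap failures in high dimensional regression, which arise from the bulk of the resampling counts. The failure found here arises from the largest counts, and it occurs even when the sparsity is bounded.

Section 2 states the results, Sect. 3 works out several designs, and Sect. 4 discusses limitations. Proofs are in the Appendix.

## 2 The critical penalty

Throughout, $\widehat\beta(\lambda)$ is any global maximizer in (1), and limits are taken as $n\to\infty$. We hold $h_{\max}\in(0,1)$ fixed and write $r=h_{\max}/(1-h_{\max})$. For a covariance matrix $\Sigma$ and $0<k<d$, define $\Lambda(k,\Sigma)$ as the solution $\Lambda$ of

$$\sum_{j=1}^d2\left\{1-\Phi\left(\sqrt{k\Lambda/\Sigma_{jj}}\right)\right\}=k,$$

where $\Phi$ is the standard normal distribution function. If $d/k\to\infty$ and all but $o(k)$ diagonal entries equal $a$, then $\Lambda(k,\Sigma)\sim2a\log(d/k)/k$.

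We write $\operatorname{corr}(\beta,\beta_0)$ for the population correlation between $\beta^{\mathsf T}Y_{ij}$ and $\beta_0^{\mathsf T}Y_{ij}$. An *eigengap* means that the second largest eigenvalue of $\Sigma_T^{-1}\Sigma_A$ is bounded away from $h_{\max}$.

### 2.1 Theoretical properties

We use the following conditions.

**(A1)** The $A_i$ and $E_{ij}$ are independent centered normal vectors. The eigenvalues of $\Sigma_A$ and $\Sigma_E$ lie in $[1/K,K]$ for a fixed $K$.

**(A2)** All $m_i\ge2$, and $M\to\infty$. With $k=N/M$ and $\ell=\log(d/k)$, we have $\ell\to\infty$ and $\ell/k\to0$.

**(A3)** The measure $\nu_n=\sum_i(m_i/N)\delta_{m_i/M}$ converges weakly to a measure $\nu$ on $[0,1]$.

Thus $\nu_n$ is the law of the family size of a random subject, relative to the largest size. Define

$$g(z)=\int\frac{\nu(dx)}{z-x}\quad(z\ge1),\qquad\tau_c=\frac1{r\,g(1)},$$

with $\tau_c=0$ if $g(1)=\infty$. One part of the theorem also needs control of the sizes very close to $M$.

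**(A4)** $\int(1+1/\ell-x)^{-1}\nu_n(dx)\to g(1)<\infty$.

**Theorem 1** *Assume (A1)–(A3). Suppose that $\lambda/\Lambda(k,\Sigma_A)\to\tau\in(0,\infty]$ and $\lambda\|\beta_0\|_1^2\to0$. Write $\widehat\beta=\widehat\beta(\lambda)$.*

*(a) If $\tau>\tau_c$, then $h(\widehat\beta)\to_p h_{\max}$ and*

$$h_{n,\lambda}(\widehat\beta)\to_p\frac z{z+\tau},\qquad\text{where }z>1\text{ solves }\tau r\,g(z)=1.\tag{4}$$

*For $\tau=\infty$ the limit is $h_{\max}$.*

*(b) If $\tau<\tau_c$, then $h_{n,\lambda}(\widehat\beta)\to_p1/(1+\tau)$, and for every $\epsilon\in(0,1)$,*

$$\frac1N\sum_{i:\,m_i\le(1-\epsilon)M}\ \sum_j\{\widehat\beta^{\mathsf T}(Y_{ij}-\mu)\}^2=o_p\big(\widehat\beta^{\mathsf T}\widehat\Sigma_T\widehat\beta\big).\tag{5}$$

*(c) If $\tau<\tau_c$ and (A4) holds, then for some $c>0$, $\sin\angle(\widehat\beta,\beta_0)\ge c$ with probability tending to one. If also $\nu=\delta_0$ and $\ell\lambda\|\beta_0\|_1^2\to0$, then $\operatorname{corr}(\widehat\beta,\beta_0)\to_p0$.*

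We call (5) condensation: asymptotically all of the sample variance of the fitted phenotype comes from families of nearly maximal size. The reported heritability $1/(1+\tau)$ then exceeds $h_{\max}$ and does not depend on it. Under an eigengap, part (c) shows that the first conclusion in (2) fails as well.

When $\nu=\delta_0$, the limit in (4) is exactly $h_{\max}$. Both conclusions in (2) then hold all the way down to the threshold, which is (3) for constant diagonals. For any other $\nu$ and finite $\tau$, the limit in (4) exceeds $h_{\max}$.

The equation for $z$ is familiar elsewhere. It locates the outliers of low rank perturbations of random matrices (Benaych-Georges and Nadakuditi 2011). The integral $g(1)$ also decides condensation in the selection and mutation model of Kingman (1978).

### 2.2 Tuning

The rule of Fang et al. (2014) draws $B$ resamples of $n$ families and computes the estimate $\widehat\beta_b^*(\lambda)$ from each. It then selects the grid point $\lambda_{\rm boot}$ that maximizes

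$$\widehat h(\lambda)=\frac1B\sum_{b=1}^Bh_n\big(\widehat\beta_b^*(\lambda)\big),$$

where $h_n$ is computed from the original sample. We examine this rule in a balanced design.

**(B)** All families have a fixed size $m\ge2$. Condition (A1) holds, except that no lower bound is placed on the eigenvalues of $\Sigma_A$. For a fixed $\gamma\in(0,1/2)$, we have $n^{1+\gamma}\le d\le n^{1/\gamma}$ and $\|\beta_0\|_1^2\le n^{1-\gamma}$.

Put

$$\lambda^*=\frac1r\,\Lambda\!\left(\frac{n\log\log n}{\log n},\ \Sigma_A+\frac{\Sigma_E}m\right)\asymp\frac{(\log n)^2}{n\log\log n}.$$

**Theorem 2** *Assume (B). Let $B$ be arbitrary and fix $\epsilon>0$.*

*(a) If $\lambda/\lambda^*$ stays in a compact subset of $(0,1)$, then $\widehat h(\lambda)\to_p1$, although $\operatorname{corr}(\widehat\beta_b^*(\lambda),\beta_0)\to_p0$ for each $b$.*

*(b) Uniformly in $\lambda\ge(1+\epsilon)\lambda^*$, we have $\widehat h(\lambda)\le h_{\max}+o_p(1)$. For such $\lambda$ with $\lambda\|\beta_0\|_1^2\to0$, we have $\widehat h(\lambda)\to_p h_{\max}$.*

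*(c) Suppose that the grid is a finite nonrandom set of positive numbers containing a value as in (a). Then $\widehat h(\lambda_{\rm boot})\to_p1$, and with probability tending to one,*

$$\lambda_{\rm boot}\le(1+\epsilon)\lambda^*,\qquad\sin^2\angle\big(\widehat\beta(\lambda_{\rm boot}),\beta_0\big)\ge(\log n)^{-4}.$$

*Under an eigengap, with probability tending to one,*

$$h_{\max}-h\big(\widehat\beta(\lambda_{\rm boot})\big)\ge(\log n)^{-4},\qquad\text{whereas}\qquad h_{\max}-h\big(\widehat\beta(n^{\gamma/2-1})\big)\le n^{-\gamma/5}.$$

*The same holds for the one-standard-error version of the rule.*

The score thus ranks fits that are uncorrelated with the PCH above fits that recover it. When $\Sigma_A$ has rank one, the fits whose score tends to one have true heritability tending to zero. Every geometric grid with a fixed ratio that spans $[\lambda^*/2,\lambda^*]$ satisfies the hypothesis of (c).

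## 3 Examples

A convenient sufficient condition for (A3) and (A4), with $\nu=\delta_0$, is

$$\ell\int x^2\,\nu_n(dx)=\frac{\ell\sum_im_i^3}{NM^2}\to0.\tag{6}$$

This follows from $x/(1+1/\ell-x)\le2x+4\ell x^2$ on $[0,1]$. In the examples, $\Sigma_A$ has diagonal $a$ outside $o(k)$ coordinates.

### 3.1 Geometric family sizes

Let the sizes be independent of each other and of the effects, with $P(m_i>x)\asymp\theta^x$, and let $d=n^b$ with $b>1$. Then $M\sim\log n/\log(1/\theta)$ and (6) holds in probability. Conditioning on the sizes gives the threshold

$$\lambda_c\sim\frac{2a(b-1)}{r\log(1/\theta)}\cdot\frac{(\log n)^2}N.$$

A suitable penalty therefore yields (2) whenever $s_0=o(n/\log^2n)$, compared with $s_0=o(\sqrt{n/\log n})$ in Fang et al. (2014).

### 3.2 One large pedigree

Let one family have $\lfloor n^{3/4}\rfloor$ members and the others two. Take $d=n^2$, $\Sigma_E=I$ and $\Sigma_A=aI+\beta_0\beta_0^{\mathsf T}$, with $s_0=5$. The average family size tends to 2, and $\lambda_c\sim(7a/4r)\,n^{-1/4}\log n$.

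The penalty $\lambda_c/2$ satisfies $(n^{-1}\log d)^{1/2}\ll\lambda\ll1/s_0$, yet both conclusions in (2) fail. The proof of Fang et al. (2014) invokes an entrywise convergence rate under unspecified mild conditions. This example shows that those conditions must restrict the largest family.

### 3.3 Many large families

Table 1 gives the threshold for several size distributions. Large families need not cause condensation at this scale of penalties. It occurs when the size distribution thins out near its maximum.

**Table 1** The critical penalty as a multiple of (3)

| Limiting distribution of $m_i/M$ | $\nu$ | Multiple $1/g(1)$ |
|---|---|---|
| All sizes equal | $\delta_1$ | 0 |
| Uniform on $[0,1]$ | Beta$(2,1)$ | 0 |
| Density $\propto(1-x)^b$, $b>0$ | Beta$(2,b+1)$ | $b/(b+2)$ |
| Any design satisfying (6) | $\delta_0$ | 1 |

## 4 Discussion

The results suggest two precautions: limit the weight of any one family in $\widehat\Sigma_T$, and score each resampled fit only on the families it did not use. We have not analyzed these modified procedures.

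Our statements are asymptotic, and convergence may be slow. In Theorem 2(a) the proof bounds the distance of a score from one only by $O_p(1/\log\log n)$. The theorem does not conflict with the favorable simulations of Fang et al. (2014), where $d\le500$ and $N=400$. It also concerns global maximizers, which coordinate descent need not find.

Theorem 1 does not treat bounded $M$, the critical case $\tau=\tau_c$, or $\tau=0$. The constants in both thresholds rely on normal tails.

## 5 Appendix

### 5.1 Preliminaries

We abbreviate "with probability tending to one" to whp. The letters $c,C$ denote positive constants independent of $n$. Write $\|\beta\|_\Sigma^2=\beta^{\mathsf T}\Sigma\beta$, with the short forms $\|\beta\|_A$ and $\|\beta\|_E$. Take $\mu=0$ and rescale $\beta_0$ so that $\|\beta_0\|_E=1$. Then $\Sigma_A\beta_0=r\Sigma_E\beta_0$, and $\|\beta\|_A^2\le r\|\beta\|_E^2$ for all $\beta$. Let $\beta_\perp$ be the Euclidean projection of $\beta$ orthogonal to $\beta_0$.

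To handle both theorems together, let family $i$ enter the sample $w_i$ times.

- *Case I* is the setting of Theorem 1, with all $w_i=1$.
- *Case II* is the setting (B), with nonrandom integers $w_i\ge0$ summing to $n$.

Let $M=\max w_im_i$, attained at $i=1$. Put $\rho_i=w_im_i/M$, $p_i=w_im_i/N$ and $\nu_n=\sum p_i\delta_{\rho_i}$. In Case II we assume (A2)–(A4) for these quantities, with $\nu=\delta_0$.

Let $X$ have rows $X_i=\{w_im_i/(N-1)\}^{1/2}\,\overline Y_{i\cdot}$. They are independent, with covariances $w_i(m_i\Sigma_A+\Sigma_E)/(N-1)$. Write $\widehat A(\beta)=\beta^{\mathsf T}\widehat\Sigma_A\beta$ and $\widehat E(\beta)=\beta^{\mathsf T}\widehat\Sigma_E\beta$. Using orthonormal within-family contrasts, $\widehat\Sigma_E$ is the Gram matrix of independent normal rows that are also independent of $X$. Family $i$ supplies $m_i-1$ of these rows, each with covariance $w_i\Sigma_E/(N-n)$. Moreover,

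$$\widehat A(\beta)=\|PX\beta\|^2-\kappa\widehat E(\beta),\qquad\kappa=\frac{n-1}{N-1},\tag{7}$$

where $P$ is the projection orthogonal to the unit vector $(\sqrt{p_i})_i$.

Let $\Gamma=\operatorname{Cov}(X_1)$ and $\xi\sim N(0,\Gamma)$. All eigenvalues of $\Gamma$ are of order $1/k$. Define $t$ by $\sum_jP(|\xi_j|>t)=k$, so that $t^2\asymp\ell/k$. Put

$$L(\beta)=t\|\beta\|_1,\qquad\tau_n=\lambda/t^2.$$

In Case I, $k\Gamma_{jj}/(\Sigma_A)_{jj}\to1$ uniformly in $j$, so $\tau_n\to\tau$. In Case II we take this limit as the definition of $\tau$. The estimator attains

$$\widehat R=\max_{\beta\ne0}\frac{\widehat A(\beta)}{\widehat E(\beta)+\tau_nL(\beta)^2},\qquad\text{and}\qquad h_{n,\lambda}(\widehat\beta)=\frac{\widehat R}{1+\widehat R}.$$

If $\beta$ depends on the data only through $X_1$, then (7) and Chebyshev's inequality, applied conditionally on $X_1$, give

$$\widehat A(\beta)=\{1+O(1/k)\}(X_1^{\mathsf T}\beta)^2+\|\beta\|_A^2+o_p(\|\beta\|^2),\qquad\widehat E(\beta)=\|\beta\|_E^2+o_p(\|\beta\|^2).\tag{8}$$

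The second relation holds for any $\beta$ that depends only on $X$.

We use the following case of the comparison theorem of Gordon (1985). Let $U_{ij}$ and $V_{ij}$ be finite centered normal arrays with $EU_{ij}U_{i'j'}\ge EV_{ij}V_{i'j'}$, with equality whenever $i=i'$. Then, for any constants $f_{ij}$, $\max_i\min_j(U_{ij}+f_{ij})$ is stochastically no larger than $\max_i\min_j(V_{ij}+f_{ij})$. This extends to continuous processes on compact index sets.

The first lemma follows the way Thrampoulidis et al. (2015) and Zhou et al. (2022) use this theorem. It allows unequal covariances and both signs.

**Lemma 1** *Let $Z_q\sim N(0,\Sigma_q)$ be finitely many independent vectors with $\Sigma_q\preceq x_q\Gamma$, where $\Gamma$ is any covariance matrix and $x_q\ge0$. Let $s_q\in\{-1,1\}$, and let $z>0$ exceed every $x_q$ with $s_q=1$. Let $\xi\sim N(0,\Gamma)$ and $\zeta_q\sim N(0,1)$ be independent. For compact $\mathcal B$ and continuous $F$,*

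$$P\Big\{\exists\beta\in\mathcal B:\sum_qs_q(Z_q^{\mathsf T}\beta)^2>F(\beta)\Big\}\le2P\Big\{\exists\beta\in\mathcal B:z(\xi^{\mathsf T}\beta)^2+\sum_q\frac{s_q\zeta_q^2\|\beta\|_{\Sigma_q}^2}{1-s_qx_q/z}>F(\beta)\Big\}.$$

*Proof* Put $|u|^2=\sum x_qu_q^2$. With a further independent standard normal $\zeta_0$, define

$$U(\beta,u)=\sum u_qZ_q^{\mathsf T}\beta+\zeta_0|u|\,\|\beta\|_\Gamma,\qquad V(\beta,u)=|u|\,\xi^{\mathsf T}\beta+\sum u_q\zeta_q\|\beta\|_{\Sigma_q}.$$

For two vectors $\beta,\beta'$, let $\Delta(\Sigma)=\|\beta\|_\Sigma\|\beta'\|_\Sigma-\beta^{\mathsf T}\Sigma\beta'$. By Cauchy–Schwarz, $\Delta$ is nonnegative and superadditive on positive semidefinite matrices. Hence $0\le\Delta(\Sigma_q)\le x_q\Delta(\Gamma)$, and

$$EU(\beta,u)U(\beta',u')-EV(\beta,u)V(\beta',u')=|u||u'|\Delta(\Gamma)-\sum u_qu_q'\Delta(\Sigma_q)\ge0,$$

with equality if $\beta=\beta'$.

Apply Gordon's theorem to $2U-\sum s_qu_q^2-F$ and $2V-\sum s_qu_q^2-F$. Maximize over $\beta$ and the $u_q$ with $s_q=1$, and minimize over the other $u_q$. On the event $\zeta_0\ge0$, which is independent of the $Z_q$, the first value is at least $\max_\beta\{\sum s_q(Z_q^{\mathsf T}\beta)^2-F\}$. In the second, use $2|u|\xi^{\mathsf T}\beta\le z(\xi^{\mathsf T}\beta)^2+|u|^2/z$ and optimize each $u_q$ separately. This gives the stated expression.

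To keep the index sets compact, first restrict $u$ to a cube. The probability that it contains all of these coordinatewise optimizers tends to one as the cube grows. ∎

We return to $\Gamma=\operatorname{Cov}(X_1)$. If a normal vector $v$ has correlation matrix $\Omega$, then

$$\operatorname{Var}\sum_jf_j(v_j)\le\|\Omega\|\sum_j\operatorname{Var}f_j(v_j).\tag{9}$$

This standard bound follows from a Hermite expansion, because the entrywise powers of $\Omega$ have operator norm at most $\|\Omega\|$.

**Lemma 2** *Whp, at least $k/2$ coordinates of $\xi$ exceed $t$ in absolute value. For each fixed $D\ge0$ there is a constant $C_D$ such that whp, for all $\beta$,*

$$|\xi^{\mathsf T}\beta|\le L_D(\beta):=(1-D/\ell)L(\beta)+\ell^{-1/2}\big(C_D\|\beta_\perp\|+\|\beta\|\big).$$

*Proof* The number of exceedances has mean $k$ and, by (9), variance $O(k)$.

Let $S$ be $\xi$ soft-thresholded at $t'=(1-D/\ell)t$, so that $|\xi^{\mathsf T}\beta|\le t'\|\beta\|_1+|S^{\mathsf T}\beta|$. We have $t/\Gamma_{jj}^{1/2}\asymp\sqrt\ell$, and the normal hazard rate at $x\ge0$ lies in $[x,x+1]$. Therefore

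$$P(|\xi_j|>t')\le e^{CD}P(|\xi_j|>t),\qquad ES_j^2\le\frac C{k\ell}P(|\xi_j|>t').$$

Summing gives $E\|S\|^2=O(1/\ell)$. The Gaussian Poincaré inequality gives $\operatorname{Var}\|S\|=O(1/k)=o(1/\ell)$. Finally, $S^{\mathsf T}\beta_0$ has mean zero and, by (9), variance $O(1/k)$. Splitting $\beta$ along $\beta_0$ and $\beta_\perp$ completes the proof. ∎

Call a pair $(z,G)$ *admissible* in any of these situations:

1. $z>1$ is fixed and $G=G(z):=zg(z)$.
2. (A4) holds, $z=1+1/\ell$ and $G=g(1)$.
3. (A4) holds, $\nu=\delta_0$, $z=1+\eta/\ell$ for a fixed $\eta\in(0,1)$, and $G=1$.

In each, $\int z(z-x)^{-1}\nu_n(dx)\to G$. For the third, use $x/(z-x)\le\eta^{-1}x/(1+1/\ell-x)$.

**Lemma 3** *Let $(z,G)$ be admissible, let $R\ge0$ be nonrandom and bounded, and fix $\epsilon>0$. Let $\mathcal B$ be compact and $F$ continuous, both nonrandom. If whp*

$$z(\xi^{\mathsf T}\beta)^2+G\|\beta\|_A^2-R\|\beta\|_E^2+\epsilon\|\beta\|^2\le F(\beta)\quad\text{on }\mathcal B,$$

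*then whp $\widehat A-R\widehat E\le F$ on $\mathcal B$.*

*Proof* By (7), $\widehat A-R\widehat E\le\|X\beta\|^2-(R+\kappa)\widehat E$. We apply Lemma 1 to the right side.

For the row $X_i$ take $x_i=(m_i+K^2)/(M+K^2)$ in Case I, which is valid because $\Sigma_E\preceq K^2\Sigma_A$. In Case II take $x_i=\rho_i$. In both cases $x_i\le1$ and $(z-x_i)/(z-\rho_i)\to1$ uniformly. For the negative rows of family $i$, we may take $x=Cw_i/M$.

The sum on the right of Lemma 1 becomes

$$a_1\|\beta\|_A^2+\{a_2-(R+\kappa)a_3\}\|\beta\|_E^2,$$

where $a_1,a_2$ come from the positive rows and $a_3$ from the negative rows. Each is a weighted sum of independent $\chi_1^2$ variables, with bounded total weight and largest weight $O(\ell/k)$. Each is therefore within $o_p(1)$ of its mean.

We have $Ea_1\to G$. Both $|Ea_2-\kappa|$ and $|Ea_3-1|$ are at most

$$C\sum_i\frac{p_i\rho_i}{m_i(z-\rho_i)}+o(1).$$

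This sum equals $M^{-1}\int(z-x)^{-1}d\nu_n$ in Case I and $m^{-1}\int x(z-x)^{-1}d\nu_n$ in Case II. Both tend to zero. ∎

Take $\mathcal B$ to be the unit sphere and use Lemma 2. By homogeneity, whp, for all $\beta$,

$$\widehat A(\beta)-R\widehat E(\beta)\le zL_D(\beta)^2+G\|\beta\|_A^2-R\|\beta\|_E^2+\epsilon\|\beta\|^2.\tag{10}$$

### 5.2 Proof of Theorem 1

Apart from (5), which is needed only in Case I, the proof covers both cases.

*Part (a), lower bound.* Put $R_*=z/\tau=rG(z)$ if $\tau<\infty$, and $R_*=r$ otherwise. We claim that

$$\widehat R\ge R_*-o_p(1).\tag{11}$$

If $\tau=\infty$ or $\nu=\delta_0$, then $R_*=r$, and (8) at $\beta_0$ proves the claim. Otherwise we are in Case I. Put

$$f(x)=\frac z{z-x},\qquad\sigma^2=r\int xf^2\,d\nu>0,\qquad b=X\beta_0,\qquad u=P\big(f(\rho_i)b_i\big)_i.$$

The $b_i$ are independent and centered, with variances $(m_ir+1)/(N-1)=O(1/k)$. So applying $P$ changes $(f(\rho_i)b_i)_i$ by $o_p(1)$. For Lipschitz $\varphi$, we also have $\sum\varphi(\rho_i)b_i^2=r\int\varphi\,d\nu+\kappa\varphi(0)+o_p(1)$. Hence

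$$2u^{\mathsf T}b-\|u\|^2=\kappa+r\int(2f-f^2)\,d\nu+o_p(1),\qquad\sum\rho_iu_i^2\to_p\sigma^2.$$

Given $b$, the vector $v=X^{\mathsf T}u$ is normal. Its covariance is $\sum u_i^2\operatorname{Cov}(X_i)$ minus a positive semidefinite matrix of trace at most $C\|u\|^2/k$. Also $\rho_i\Gamma\preceq\operatorname{Cov}(X_i)\preceq\Gamma$. Fix $\eta\in(0,1)$. Whp, all but boundedly many $v_j$ then have conditional variance at least $(1-\eta)^2\sigma^2\Gamma_{jj}$.

A nonzero mean only increases a two-sided normal tail. Applying (9) to these coordinates shows that whp at least $k/2$ of them satisfy $|v_j|>(1-\eta)\sigma t$. Let $\delta$ be supported there, with the signs of $v$, equal magnitudes, and $L(\delta)=\sigma/z$. Then $\|\delta\|^2=O(1/\ell)$ and $v^{\mathsf T}\delta\ge(1-\eta)\sigma^2/z$.

Take $\beta=\beta_0+\delta$. We have $\widehat E(\beta)\to_p1$, $L(\beta)\to_p\sigma/z$ and $\|PX\beta\|^2\ge2u^{\mathsf T}X\beta-\|u\|^2$. Thus

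$$\widehat R\ge\frac{r\int(2f-f^2)\,d\nu+2(1-\eta)\sigma^2/z}{1+\tau\sigma^2/z^2}-o_p(1).$$

Since $f^2(1-x/z)=f$, the numerator at $\eta=0$ is $R_*+\sigma^2/z$, and the ratio is $R_*$. Letting $\eta\downarrow0$ proves (11).

*Part (a), upper bound and direction.* Use $\widehat A\ge-\widehat E$ in (10), with $z=2$ and $R=rG(2)+1$. This gives $\|\beta\|^2\le C\{\widehat E(\beta)+L(\beta)^2\}$ for all $\beta$, whp.

Scale $\widehat\beta$ so that $\widehat E+\tau_nL^2=1$. Then $\|\widehat\beta\|$ and $L(\widehat\beta)$ are bounded whp. For any fixed $z'>1$ and $R'\ge0$, (10) yields

$$\widehat R-R'\le(z'-R'\tau_n)L(\widehat\beta)^2+G(z')\|\widehat\beta\|_A^2-R'\|\widehat\beta\|_E^2+o_p(1).\tag{12}$$

Take $R'=rG(z')$, with $z'=z$ if $\tau<\infty$ and with $z'$ arbitrarily large otherwise. The first term on the right is then at most $o_p(1)$. Since $G(z')\ge1$, and $G(z')\to1$ as $z'\to\infty$, (11) and (12) give

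$$\widehat R\to_pR_*,\qquad r\|\widehat\beta\|_E^2-\|\widehat\beta\|_A^2\to_p0.$$

The first limit is (4). Next, $R_*\tau>1$, so we can choose $R'<R_*$ and $1<z'<R'\tau$. With this choice, (12) shows that $\|\widehat\beta\|\ge c$ whp. The second limit therefore implies $h(\widehat\beta)\to_p h_{\max}$.

*Part (b).* Let $\delta$ be supported on $\{j:|X_{1j}|>t\}$, with the signs of $X_1$, equal magnitudes, and $L(\delta)=1$. By Lemma 2, whp $X_1^{\mathsf T}\delta\ge1$ and $\|\delta\|^2\le C/\ell$. So (8) gives

$$\tau_n\widehat R\ge1-C/\ell\quad\text{whp}.\tag{13}$$

From now on scale $\widehat\beta$ so that $L(\widehat\beta)=1$, and fix $R$ with $rg(1)<R<1/\tau$. At $\widehat\beta$,

$$\widehat A-R\widehat E=\tau_n\widehat R+(\widehat R-R)\widehat E,$$

and $\widehat R-R\ge c$ whp. Since $G\le g(1)$, the last three terms of (10) sum to at most $-c\|\widehat\beta\|^2$ for small $\epsilon$. Take $D=0$ and an admissible $z\le2$. Expanding $L_0^2$ and absorbing the terms in $\|\widehat\beta\|$ gives, whp,

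$$\tau_n\widehat R+c\widehat E(\widehat\beta)+c\|\widehat\beta\|^2\le z+C/\ell,\tag{14}$$

with constants independent of $z$. Use (13) and let the fixed $z$ decrease to 1. This shows that $\widehat R\to_p1/\tau$, $\widehat A(\widehat\beta)\to_p1$, and $\widehat E(\widehat\beta)+\|\widehat\beta\|^2\to_p0$.

For (5), apply Lemmas 1 and 2 to the rows of $X$ alone, after multiplying those with $\rho_i\le1-\epsilon$ by $\sqrt{1+\epsilon}$. For large $n$ we can still take every $x_i\le1$. Hence, for each fixed $z>1$,

$$\|X\widehat\beta\|^2+\epsilon\sum_{\rho_i\le1-\epsilon}(X_i^{\mathsf T}\widehat\beta)^2\le zL_0(\widehat\beta)^2+C_z\|\widehat\beta\|^2=z+o_p(1).$$

The first term is at least $\widehat A(\widehat\beta)=1+o_p(1)$, so the sum is $o_p(1)$. Together with $\widehat E(\widehat\beta)\to_p0$, this proves (5).

*Part (c), the angle.* Under (A4) we may take $z=1+1/\ell$ in (14). By (13),

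$$\widehat E(\widehat\beta)+\|\widehat\beta\|^2\le C/\ell\quad\text{whp}.\tag{15}$$

Now use (10) with the same $z$ and a general $D$. It gives $1-C/\ell\le(1+1/\ell)L_D(\widehat\beta)^2$. By (15),

$$C_D\,\ell^{-1/2}\|\widehat\beta_\perp\|\ge(D-C)/\ell,$$

where $C$ does not depend on $D$. Choosing $D=C+1$ gives $\|\widehat\beta_\perp\|^2\ge c/\ell$. With (15), this bounds the angle from below.

*Part (c), the correlation.* Now take $R=1/\tau_n$, so that $R-r\ge c$ for large $n$, and put $Q=R\Sigma_E-\Sigma_A\succ0$. Let

$$\mathcal B=\{\beta:L(\beta)\le1,\ \|\beta\|_E^2\le C_1/\ell\},\qquad H(\xi)=\max_{\beta\in\mathcal B}\big[\min\{(\xi^{\mathsf T}\beta)^2,4\}-1-\|\beta\|_Q^2\big].$$

Choose $C_1$ so that $\mathcal B$ contains $\widehat\beta$ and the vector $\delta$ of part (b) whp. By Lemma 2, whp the truncation at 4 is inactive and $|H(\xi)|\le C/\ell$. As a function of $\Gamma^{-1/2}\xi$, $H$ has Lipschitz constant $O\{(k\ell)^{-1/2}\}=o(1/\ell)$. Therefore $H(\xi)=H_n+o_p(1/\ell)$ for a nonrandom $H_n=O(1/\ell)$.

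The row $X_1$ has the law of $\xi$. Applying (8) to a maximizer in $H(X_1)$ gives $\widehat R-R\ge H_n/\tau_n-o_p(1/\ell)$. By (15),

$$\widehat A(\widehat\beta)-R\widehat E(\widehat\beta)-1=(\widehat R-R)\{\tau_n+\widehat E(\widehat\beta)\}\ge H_n-o_p(1/\ell).\tag{16}$$

For $\beta\in\mathcal B$, put $\alpha=\alpha(\beta)=\beta^{\mathsf T}\Sigma_E\beta_0$ and

$$\beta'=\frac{\beta-\alpha\beta_0}{1+|\alpha|L(\beta_0)}\in\mathcal B.$$

Since $Q\beta_0=(R-r)\Sigma_E\beta_0$, we have $\|\beta'\|_Q^2\le\|\beta\|_Q^2-(R-r)\alpha^2$. Further, $\alpha=O(\ell^{-1/2})$, $L(\beta_0)=o(\ell^{-1/2})$ by hypothesis, and $\xi^{\mathsf T}\beta_0=O_p(k^{-1/2})$. So $(\xi^{\mathsf T}\beta')^2=(\xi^{\mathsf T}\beta)^2+o_p(1/\ell)$ uniformly on $\mathcal B$. It follows that

$$(\xi^{\mathsf T}\beta)^2-\|\beta\|_Q^2\le1+H_n-(R-r)\alpha(\beta)^2+o_p(1/\ell)\quad\text{uniformly on }\mathcal B.$$

Apply Lemma 3 with $z=1+\eta/\ell$ and $\epsilon=\eta$. Whp,

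$$\widehat A-R\widehat E\le1+H_n-(R-r)\alpha^2+C\eta/\ell\quad\text{on }\mathcal B.$$

As $\eta$ is arbitrary, comparison with (16) gives $\alpha(\widehat\beta)^2=o_p(1/\ell)$. Since $\widehat\beta^{\mathsf T}\Sigma_T\beta_0=(1+r)\alpha(\widehat\beta)$ and $\|\widehat\beta\|^2\ge c/\ell$, the correlation tends to zero. ∎

### 5.3 Proof of Theorem 2

Stars mark quantities computed from a resample. Each replicate score lies in $[-1,1]$, so it suffices to prove (a) and (b) for one resample.

The counts $w_i$ are multinomial. Their maximum satisfies $w\sim\log n/\log\log n$ in probability (Raab and Steger 1998). Thus $k=n/w$, $\ell\asymp\log n$ and $t^2/(r\lambda^*)\to_p1$. Also

$$\ell\int x^2\,d\nu_n=\frac{\ell\sum w_i^3}{nw^2}=O_p(\ell/w^2)=o_p(1).$$

By (6), conditioning on the counts and passing to subsequences puts us in Case II, with $\tau_c=1/r$.

For the original sample we use a standard restricted eigenvalue bound (cf. Raskutti et al. 2010). For any sequence $\eta\in[n^{-1/4},1/2]$, whp, for all $\beta$,

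$$|\beta^{\mathsf T}(\widehat\Sigma_E-\Sigma_E)\beta|+|\beta^{\mathsf T}(\widehat\Sigma_T-\Sigma_T)\beta|\le C\Big(\eta\|\beta\|^2+\frac{\log d}{\eta n}\|\beta\|_1^2\Big).\tag{17}$$

To obtain it, apply Lemma 1 with each sign to the between-family and within-family Wishart matrices. Take $\Gamma$ to be the row covariance, $x_q=1$ and $z=1/\eta$, and use $\|\xi\|_\infty^2\le C\log d/n$.

*Part (a).* The correlation statement is Theorem 1(c) in Case II. Write $\beta=\widehat\beta^*(\lambda)$, scaled so that $L(\beta)=1$. We showed that $\widehat A^*(\beta)\to_p1$ and $\widehat E^*(\beta)+\|\beta\|^2=O_p(1/\ell)$.

Let $y_i=\beta^{\mathsf T}\overline Y_{i\cdot}$, with original mean $\overline y$ and resample mean $\overline y^*$. Then

$$\sum w_i(y_i-\overline y^*)^2\le\sum w_i(y_i-\overline y)^2\le w\sum(y_i-\overline y)^2,$$

so $\beta^{\mathsf T}\widehat\Sigma_T\beta\ge\widehat A^*(\beta)/w$. The resampled families contribute at most $\widehat E^*(\beta)$ to $\widehat E(\beta)$. Given the counts, the other families are independent of $\beta$ and contribute $O_p(\|\beta\|^2)$. Hence

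$$1-h_n(\beta)=\frac{\widehat E(\beta)}{\beta^{\mathsf T}\widehat\Sigma_T\beta}=O_p(w/\ell)=O_p(1/\log\log n).$$

*Part (b).* We may assume $\epsilon\le1$. Compare $\beta=\widehat\beta^*(\lambda)$ with $\beta_0$. Whp, simultaneously for all $\lambda\ge(1+\epsilon)\lambda^*$,

$$\frac{L(\beta)^2}{\widehat A^*(\beta)}\le\frac{\widehat E^*(\beta_0)/\tau_n+L(\beta_0)^2}{\widehat A^*(\beta_0)}\le\frac1{1+\epsilon/2}.$$

By (10) with $R=0$, we also have $\widehat A^*(\beta)\le(1+\epsilon/4)L(\beta)^2+C\|\beta\|^2$. Therefore $L(\beta)\le C\|\beta\|$, which means that

$$\frac{\log d}n\|\beta\|_1^2\le\frac Cw\|\beta\|^2.$$

Now (17) gives $h_n(\beta)=h(\beta)+o_p(1)$ uniformly in $\lambda$. This proves the first claim. The second follows from Theorem 1(a) in Case II.

*Part (c).* By (a), the largest score tends to one. The replicate scores lie in $[-1,1]$, so their standard error at the maximizer tends to zero. Either version of the rule therefore selects a score tending to one. By (b), $\lambda_{\rm boot}\le(1+\epsilon)\lambda^*$ whp.

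We bound the error of the unit vector $\beta=\widehat\beta(\lambda)$ simultaneously for all $0<\lambda\le(1+\epsilon)\lambda^*$. Let $Z$ be the $(N-1)\times d$ matrix of orthonormal between-family and within-family contrasts of the original data. Its rows are independent normal vectors with well-conditioned covariances. Since $d/N\to\infty$, Bernstein's inequality and a net of the sphere give $\|ZZ^{\mathsf T}-EZZ^{\mathsf T}\|=o_p(d)$. Thus whp, for all $v$,

$$\|Z^{\mathsf T}v\|_\infty\ge d^{-1/2}\|Z^{\mathsf T}v\|\ge c\|v\|.$$

Whp $\widehat A(\beta_0)>0$, and then $\widehat R>0$ for every $\lambda$. The vector $\beta$ maximizes $\widehat A-\widehat R\widehat E-\widehat R\lambda\|\cdot\|_1^2$, so

$$\big|\{(\widehat\Sigma_A-\widehat R\widehat\Sigma_E)\beta\}_j\big|\le\widehat R\lambda\|\beta\|_1,\quad\text{with equality if }\beta_j\ne0.\tag{18}$$

By (7), $(\widehat\Sigma_A-\widehat R\widehat\Sigma_E)\beta=Z^{\mathsf T}v$ for a vector $v$ whose within-family block has norm $(\kappa+\widehat R)\{\widehat E(\beta)/(N-n)\}^{1/2}$. Hence (18) gives $\widehat E(\beta)\le CN\lambda^2\|\beta\|_1^2$. On the other hand, (17) with a small fixed $\eta$ gives $\widehat E(\beta)\ge c-C\|\beta\|_1^2\log d/n$. Together these yield

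$$\|\beta\|_1^2\ge c\,n(\log\log n)^2/(\log n)^4.$$

By the equality case in (18), the signed columns of $Z$ on the support of $\beta$ lie in one affine hyperplane of $\mathbb R^{N-1}$. Since $Z$ has a density, almost surely no $N$ signed columns do so. This is the general position argument for the lasso (Tibshirani 2013). Thus $\beta$ has fewer than $N$ nonzero entries, and $\|\beta\|_1\le C\|\beta_0\|_1+\sqrt N\|\beta_\perp\|$. By (B),

$$\sin^2\angle(\beta,\beta_0)=\|\beta_\perp\|^2\ge c(\log\log n)^2/(\log n)^4.$$

Under an eigengap, $h_{\max}-h(\beta)\ge c\|\beta_\perp\|^2$. This proves both lower bounds.

Finally take $\lambda=n^{\gamma/2-1}$, and let $h_\lambda$ be the criterion in (1) with population covariances. By (17) with $\eta=n^{-\gamma/4}$, whp $\sup_\beta|h_{n,\lambda}(\beta)-h_\lambda(\beta)|\le Cn^{-\gamma/4}\log n$. Since $h\ge h_\lambda$ and $h_\lambda(\beta_0)\ge h_{\max}-Cn^{-\gamma/2}$, we obtain $h_{\max}-h(\widehat\beta(\lambda))\le n^{-\gamma/5}$ whp. ∎
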